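\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\MF}{\mathcal{F}}

\title{The Curse of Horizon in Dynamic Policy Learning\\ with Low-Order Treatment Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for learning dynamic treatment regimes from non-Markov data typically carry a constant that is exponential in the number of stages $T$. We study this constant when binary treatments interact only up to order $k$, meaning that the mean outcome, weighted by any function of the state path, is a polynomial of degree at most $k$ in the treatments. We assume sequential ignorability, bounded outcomes, and propensity scores in $[\eta,1-\eta]$ with $\log(1/\eta)\le T$. The scores are either known or estimated under a product-rate condition. We show that balancing weights achieve welfare regret $n^{-1/2}\exp\{O(k\sqrt{T\log(1/\eta)})\}$, times the entropy integral of the policy class. Assignment may depend on the entire history, and the class need not be correctly specified. For classes containing the static regimes, the exponent is minimax optimal up to an absolute constant when $T$ is large, $k\le\log_2T$, and $\exp(-\sqrt T)\le\eta\le1/4$. The proof rests on a new inequality between the uniform and $L_2$ norms of a polynomial in sequentially randomized treatments.
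\end{abstract}

\section{Introduction}\label{sec:intro}

Many programs make a large number of small decisions about the same person. An employment agency reviews a benefit every week, and a clinic decides every day whether to send a reminder. A dynamic treatment regime (DTR) specifies each of these decisions as a function of the person's history. When there are many stages, almost nobody in the data will have followed a given regime from beginning to end.

This difficulty is visible in the available guarantees. \citet{Sak} obtains $n^{-1/2}$ welfare regret for doubly robust learning of DTRs from observational data, without a Markov assumption. With $T$ stages and propensity scores bounded below by $\eta$, his constants are at least $\eta^{-T/2}$. He raises policy-dependent balancing weights, controlled uniformly over the policy class, as a possible remedy and leaves their analysis open. Any remedy must restrict the treatment effects, because the factor $\eta^{-T/2}$ is otherwise unavoidable (Section~\ref{sec:existing}).

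We consider the restriction that underlies factorial experiments: treatments interact only up to order $k$. Effects may last arbitrarily long, and their dependence on covariates is unrestricted. There are then about $T^k$ interaction terms, so one might expect a sample of polynomial size to be enough. The obstacle is that treatments in observational data respond to earlier treatments. A missed dose is made up later, or early spending is followed by restraint. Overlap guarantees that each decision is random given the past, but later decisions can offset that randomness almost exactly. We ask how much information survives.

Our answer is that the worst-case constant in front of $n^{-1/2}$ is
\begin{equation}\label{eq:law}
\exp\Big\{\Theta\big(k\sqrt{T\log(1/\eta)}\,\big)\Big\}.
\end{equation}
Throughout, treatments are binary and sequentially ignorable, and outcomes are bounded. The upper bound holds for every $k$ and every assignment mechanism with overlap $\eta\ge\exp(-T)$. It applies to any class of DTRs, at the price of the entropy integral of the class. The matching lower bound holds for classes containing the static regimes when $T$ is large, $k\le\log_2T$, and $\exp(-\sqrt T)\le\eta\le1/4$. For fixed $k$ and $\eta$, the curse of horizon is therefore subexponential but not polynomial. It does become polynomial if assignment depends on only a bounded number of recent treatments.

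The upper bound is attained by weights that balance all treatment interactions of order at most $k$ along each individual's state path. When the propensity scores are unknown, we add a doubly robust correction. Its bias is a sum of same-stage products of estimation errors, and it requires no regression specific to a policy.

The main work is to bound these weights. We show that a polynomial of degree $k$ in the treatments cannot be too small in mean square relative to its maximum. The proof groups the stages into blocks and shows that prescribing the treatments in only $k$ adaptively chosen blocks keeps the polynomial large, whatever happens in the others. For the lower bound, multiplying $k$ additive examples on separate time intervals gives only the exponent $\sqrt{kT}$. To reach $k\sqrt T$, we superimpose compensation rules that operate on different time scales and must each be upset by a separate rare event.

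\subsection*{Related Literature}

We use the framework of \citet{Rob} and \citet{Mur} and the regret criterion of \citet{KT}, \citet{AW}, and \citet{ZAW}. \citet{ZTLD} propose maximizing an augmented inverse probability weighting (AIPW) criterion over a class of DTRs. \citet{Sak} analyzes that method and a backward-induction alternative, and his paper is our starting point. \citet{VB} and \citet{CNSS} develop balancing and Riesz-representer methods for dynamic treatment effects.

The form of our weights is not new. It is that of the pseudoinverse estimator of \citet{Swa}, and it is an instance of the Riesz construction of \citet{HSW}. \citet{CEY} use it for low-order interactions under independent assignment. \citet{EKUY} bound its variance in terms of the moment matrix of a general design and study clustered designs. Our contribution is to determine how ill-conditioned this matrix can be when only sequential overlap is assumed, and to derive the consequences for learning DTRs.

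A binary sequence with sequential overlap is a source in the sense of \citet{SV}. \citet{KM} prove anticoncentration of polynomials under the stronger condition that each coordinate is random given all the others, including later ones. Part~(iii) of Theorem~\ref{thm:constant} is in that spirit. Related questions for dynamically generated data arise in \citet{GMM}, where Markov random field structure is available. We know of no earlier version of parts~(i) and~(ii).

In reinforcement learning, \citet{ZJ} and \citet{Jaj} study the difficulties caused by history-dependent policies in partially observed models. \citet{TWS} obtain polynomial bounds under linear realizability and concentrability. \citet{Li} finds $\exp\{\Theta(\sqrt T)\}$ sample complexity for Markov problems with a realizable policy class and a reset distribution satisfying pushforward concentrability. He balances the cost of importance sampling within blocks against error growth between blocks. We use the same balance, but our model and our bound on the growth between blocks are different.

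\subsection*{Structure of the Paper}

Section~\ref{sec:setup} gives the model and Section~\ref{sec:method} the method. Section~\ref{sec:properties} states the results. Section~\ref{sec:existing} relates them to inverse probability weighting, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{Dynamic Treatment Framework}

At each stage $t=1,\dots,T$, a state $S_t$ in a measurable space is observed and a treatment $A_t\in\{0,1\}$ is assigned. An outcome $Y$ is recorded at the end. Write $S=(S_1,\dots,S_T)$, $A=(A_1,\dots,A_T)$, $Z=(S,A,Y)$, and $H_t=(A_{1:t-1},S_{1:t})$. For a treatment path $a\in\{0,1\}^T$, let $Y(a)$ be the potential outcome and let
\[
S(a)=\big(S_1,S_2(a_1),\dots,S_T(a_{1:T-1})\big)
\]
be the potential state path, so that $Y=Y(A)$ and $S=S(A)$. We observe $n$ independent copies $Z_1,\dots,Z_n$ of $Z$.

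A \emph{design with overlap $\eta$} is a sequence $e=(e_1,\dots,e_T)$ of measurable maps from histories to $[\eta,1-\eta]$, where $0<\eta\le1/2$. We write $\lambda=\log(1/\eta)$.

\begin{assumption}[Sequential Ignorability]\label{asm:ign}
For all $t$ and $a$, on the event $\{A_{1:t-1}=a_{1:t-1}\}$, the pair $(S(a),Y(a))$ is conditionally independent of $A_t$ given $H_t$.
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{asm:bdd}
$|Y(a)|\le1$ for all $a$.
\end{assumption}

\begin{assumption}[Overlap Condition]\label{asm:ov}
There is a design $e$ with overlap $\eta$ such that $\BP(A_t=1\mid H_t)=e_t(H_t)$ for all $t$.
\end{assumption}

Fix a known integer $k$ with $1\le k\le T$. Let $\MF_k$ be the span of the functions on $\{0,1\}^T$ that depend on at most $k$ coordinates. It has the basis
\[
\phi_M(a)=\prod_{t\in M}(2a_t-1),\qquad M\subseteq\{1,\dots,T\},\quad |M|\le k.
\]

\begin{assumption}[Interactions of Order $k$]\label{asm:order}
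For every bounded measurable $g$, the function $a\mapsto\E[g(S(a))Y(a)]$ belongs to $\MF_k$.
\end{assumption}

\begin{example}[Exogenous States]\label{ex:exo}
Suppose that treatments do not affect the states and that
\[
\E[Y(a)\mid S]=\sum_{|M|\le k}\beta_M(S)\phi_M(a).
\]
Then Assumption~\ref{asm:order} holds. The coefficients may be arbitrary functions of the whole state path. For $k=1$, this is a heterogeneous distributed-lag model with no limit on the lag.
\end{example}

\begin{example}[Few Pivotal Decisions]\label{ex:piv}
Suppose that, for each individual, $(S(a),Y(a))$ can be determined by inspecting at most $k$ coordinates of $a$. Which coordinate is inspected next may depend on the individual and on the values already inspected, and it need not be observed. For instance, a benefit level may matter only in the weeks when one of at most $k$ job offers arrives. For each individual, $g(S(a))Y(a)$ is then a decision tree of depth at most $k$ in $a$ and so belongs to $\MF_k$. Taking expectations gives Assumption~\ref{asm:order}. Here the states respond to treatment.
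\end{example}

The weight $g$ in Assumption~\ref{asm:order} cannot be dropped. Let the $S_t$ and $A_t$ be independent fair bits, and let $Y(a)\in\{-1,1\}$ have conditional mean $\pm(\I\{a=S\}-\I\{a=\I-S\})$ given $S$. Under either sign, $\E[Y(a)]=0$ for all $a$. Yet the sign determines whether treating according to $S_t$ is best or worst, and the two laws differ only on an event of probability $2^{1-T}$.

\subsection{Dynamic Treatment Choice Problem}

A DTR is a sequence $\pi=(\pi_1,\dots,\pi_T)$ of measurable maps from histories to $\{0,1\}$. Along a state path $s$, it generates the treatment path $\pi[s]$ defined by $\pi[s]_t=\pi_t(\pi[s]_{1:t-1},s_{1:t})$. A DTR is \emph{static} if every $\pi_t$ is constant. Given a class $\Pi=\Pi_1\times\dots\times\Pi_T$, welfare and regret are
\[
W(\pi)=\sum_{a}\E\big[Y(a)\I\{\pi[S(a)]=a\}\big],\qquad
R(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi).
\]
We take $\Pi$ to be countable to avoid questions of measurability. We do not require any $\Pi_t$ to contain a rule that is optimal at every history.

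\section{Learning the Optimal DTR}\label{sec:method}

\subsection{Balancing Weights}

For a design $e$ and a state path $s$, define a distribution on treatment paths by
\[
\mu^e_s(a)=\prod_{t=1}^Te_t(h_t)^{a_t}\{1-e_t(h_t)\}^{1-a_t},\qquad h_t=(a_{1:t-1},s_{1:t}).
\]
It is obtained by running the design with the states held at $s$. When states respond to treatment, it generally differs from the conditional law of $A$ given $S=s$.

Let $\phi(a)$ be the vector $(\phi_M(a))_{|M|\le k}$. For a distribution $\mu$ with full support, set
\[
\Sigma_\mu=\sum_a\mu(a)\phi(a)\phi(a)',\qquad w_\mu(a,b)=\phi(a)'\Sigma_\mu^{-1}\phi(b).
\]
These weights balance every interaction of order at most $k$:
\begin{equation}\label{eq:balance}
\sum_a\mu(a)w_\mu(a,b)f(a)=f(b)\qquad\text{for all }f\in\MF_k\text{ and }b\in\{0,1\}^T.
\end{equation}
Their size is governed by the \emph{extrapolation constant}
\begin{equation}\label{eq:C}
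C_k(\mu)=\max_{f\in\MF_k\setminus\{0\}}\frac{\|f\|_\infty^2}{\sum_a\mu(a)f(a)^2},\qquad C_k(e)=\sup_sC_k(\mu^e_s).
\end{equation}
The Cauchy--Schwarz inequality gives $C_k(\mu)=\max_bw_\mu(b,b)$ and $|w_\mu(a,b)|\le C_k(\mu)$. Also, $\sum_b\mu(b)w_\mu(b,b)$ is the trace of an identity matrix, so
\begin{equation}\label{eq:trace}
C_k(\mu)\ge\dim\MF_k=\sum_{j\le k}\binom Tj\ge2.
\end{equation}

Let $\hat e$ be a fixed design with overlap $\eta$, which will serve as the estimate of $e$. For a trajectory $z=(s,a,y)$, define
\[
u_\pi(z)=w_{\mu^{\hat e}_s}\big(a,\pi[s]\big)\,y.
\]
For the analysis only, let $\rho_t$ be the probability of $A_t$ given $H_t$ under $\hat e$, divided by the same probability under $e$.

\begin{lemma}\label{lem:balance}
Under Assumptions~\ref{asm:ign}--\ref{asm:order}, $\E[\rho_1\cdots\rho_T\,u_\pi(Z)]=W(\pi)$ for every DTR $\pi$. In particular, $u_\pi(Z)$ is unbiased for $W(\pi)$ when $\hat e=e$.
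\end{lemma}

\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

\subsection{Learning with Estimated Propensity Scores}

By Lemma~\ref{lem:balance}, $W(\pi)$ is the value of the randomized policy $\hat e$ for the artificial outcome $u_\pi$. We can therefore use the AIPW score of \citet{JL} with $\hat e$ as both the target policy and the estimated design. All estimated importance ratios then equal one. The relevant Q-function is
\[
Q^\pi_t(h,a)=\E[\rho_{t+1}\cdots\rho_T\,u_\pi(Z)\mid H_t=h,A_t=a],\qquad a\in\{0,1\}.
\]
It is the mean of $u_\pi$ over trajectories that start from $(h,a)$ and then follow $\hat e$. The law of these trajectories does not depend on $\pi$, so one simulator serves the whole class. The procedure has three steps.

\begin{enumerate}
\item On an independent auxiliary sample, fit a design $\hat e$ with overlap $\eta$. Also fit a simulator that, given $(t,h,a)$, draws a trajectory with outcome in $[-1,1]$, intended to mimic continuation under $\hat e$.
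\item For each $i$, $t$, and $a\in\{0,1\}$, draw $\tilde Z_i^{t,a}$ from the simulator at $(t,H_{i,t},a)$, using fresh randomness.
\item Return a maximizer $\hat\pi$ over $\Pi$ of
\[
\widehat W(\pi)=\frac1n\sum_{i=1}^n\Big[u_\pi(Z_i)-\sum_{t=1}^T\{A_{i,t}-\hat e_t(H_{i,t})\}\big\{u_\pi(\tilde Z_i^{t,1})-u_\pi(\tilde Z_i^{t,0})\big\}\Big].
\]
\end{enumerate}

A maximizer exists because $\widehat W$ takes finitely many values. If $e$ is known, we take $\hat e=e$ and let the simulator return a zero outcome.

When $k=1$ and the rules use only states, $\widehat W(\pi)$ is additive in $\pi_1,\dots,\pi_T$, and the last step splits into $T$ weighted classification problems. In general it is a joint maximization, and $\Sigma_\mu$ is a sum over $2^T$ paths. Our results concern sample size, and we make no claim about running time.

\section{Statistical Properties}\label{sec:properties}

Our main result determines the size of the extrapolation constant.

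\begin{theorem}\label{thm:constant}
\leavevmode
\begin{itemize}
\item[(i)] Every design $e$ with overlap $\eta$ satisfies
\[
\log C_k(e)\le k\big(5\sqrt{T\lambda}+\lambda+8\big).
\]
\item[(ii)] There are absolute constants $c>0$ and $T_0\ge64$ with the following property. If
\begin{equation}\label{eq:range}
T\ge T_0,\qquad 1\le k\le\log_2T,\qquad \exp(-\sqrt T)\le\eta\le1/4,
\end{equation}
then some design $e$ with overlap $\eta$, which ignores the states, satisfies
\[
\log C_k(e)\ge c\,k\sqrt{T\lambda}.
\]
\item[(iii)] If $e$ has overlap $\eta$ and each $e_t$ depends only on the states and the last $r$ treatments, then $C_k(e)\le(3T)^{2k}\eta^{-k(r+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

To pass to regret, we need a measure of the size of $\Pi$. For a finite list of state paths, define the distance between $\pi$ and $\pi'$ as the fraction of the list on which $\pi[s]\ne\pi'[s]$. Let $N(\epsilon)$ be the supremum, over all lists, of the $\epsilon$-covering number of $\Pi$. Adapting \citet{ZAW}, define
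\[
\kappa(\Pi)=\int_0^1\sqrt{1+\log N(\epsilon^2)}\,d\epsilon.
\]
Let $N_t$ be the analogous covering number of $\Pi_t$ on lists of histories. We can cover the stages one at a time, each on the histories generated by the rules already selected. This gives $N(\epsilon)\le\prod_tN_t(\epsilon/T)$. Hence $\kappa(\Pi)=O(T^{3/4})$ if $\log N_t(\epsilon)=O(\epsilon^{-1/2})$ uniformly in $t$, which is implied by the entropy condition of \citet{Sak}.

We condition on the auxiliary sample from now on. Let $\widehat Q^\pi_t(h,a)$ be the mean of $u_\pi$ under the simulator at $(t,h,a)$. Let $D^\pi_t=Q^\pi_t(\cdot,1)-Q^\pi_t(\cdot,0)$, and define $\widehat D^\pi_t$ from $\widehat Q^\pi_t$ in the same way. With $\|\cdot\|_2$ denoting the $L_2$ norm under the observed law of $H_t$, the error of the simulator is
\[
\delta_t=C_k(\hat e)^{-1}\sup_{\pi\in\Pi}\big\|\widehat D^\pi_t-D^\pi_t\big\|_2.
\]
This compares simulated and true continuations through test functions bounded by one. It is at most four times the root mean square of their total variation distance, taking the worse of the two arms at each history.

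\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{asm:ign}--\ref{asm:order}, for an absolute constant $c_*$,
\[
\E[R(\hat\pi)]\le C_k(\hat e)\left\{\frac{c_*T\kappa(\Pi)}{\sqrt n}+2\sum_{t=1}^T\|\hat e_t-e_t\|_2\,\delta_t\right\}.
\]
Consequently, if $\|\hat e_t-e_t\|_2\,\delta_t\le n^{-1/2}$ for all $t$, then
\[
\E[R(\hat\pi)]\le\frac{(c_*+2)\,T\kappa(\Pi)}{\sqrt n}\exp\big\{k(5\sqrt{T\lambda}+\lambda+8)\big\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

The extrapolation constant also limits every other method. For a design $e$, let $\mathcal R_n(e)$ be the minimax expected regret over all populations that satisfy Assumptions~\ref{asm:ign}--\ref{asm:order} with this design. The learner may know $e$, may randomize, and may return a DTR outside $\Pi$.

\begin{theorem}\label{thm:minimax}
Suppose that $\Pi$ contains all static DTRs. Every design $e$ with overlap $\eta$ satisfies
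\begin{equation}\label{eq:each}
\frac1{50}\min\Big\{1,\sqrt{C_k(e)/n}\Big\}\le\mathcal R_n(e)\le\frac{c_*T\kappa(\Pi)\,C_k(e)}{\sqrt n}.
\end{equation}
Under \eqref{eq:range}, taking the supremum over these designs gives
\begin{equation}\label{eq:worst}
\frac1{50}\min\left\{1,\frac{\exp(ck\sqrt{T\lambda}/2)}{\sqrt n}\right\}\le\sup_e\mathcal R_n(e)\le\frac{c_*T\kappa(\Pi)\exp(7k\sqrt{T\lambda})}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Suppose that \eqref{eq:range} holds, that $\Pi$ contains the static DTRs, and that $\kappa(\Pi)$ grows polynomially in $T$. The worst-case sample size needed for expected regret $\epsilon\le1/100$ is then $\epsilon^{-2}\exp\{\Theta(k\sqrt{T\lambda})\}$. For fixed $k$ and $\eta$ and designs with bounded treatment memory, it is instead $\epsilon^{-2}$ times a polynomial in $T$, by Theorem~\ref{thm:constant}(iii). The superpolynomial growth is thus caused by long memory in the assignment mechanism.

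\begin{remark}[Scope of the lower bound]\label{rem:scope}
The populations in the lower bound have nonrandom states, so they belong to Example~\ref{ex:exo}. The class of all rules that use only past treatments is correctly specified for them and has $\kappa(\Pi)\le\sqrt{1+T}$. Correct specification therefore does not improve the exponent. Appendix~\ref{app:minimax} also shows that the lower bound in \eqref{eq:worst} holds within Example~\ref{ex:piv}, with the first entry of the minimum replaced by $12^{-k}$.
\end{remark}

\begin{remark}[Interactions between spells]
Enlarge $\MF_k$ to the span of all $\phi_M$ such that $M$ is covered by $k$ intervals of at most $\sqrt{5T/\lambda}$ stages each. This permits arbitrary interactions within $k$ spells of treatment. Each interval meets at most two of the blocks used in Appendix~\ref{app:upper}. The same proofs therefore give Theorem~\ref{thm:constant}(i) and Theorem~\ref{thm:regret} for the larger space, with $2k$ in place of $k$ in the exponent.
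\end{remark}

\section{Existing Approach}\label{sec:existing}

When $k=T$, Assumption~\ref{asm:order} is vacuous and $w_\mu(a,b)=\I\{a=b\}/\mu(a)$. The weight in $u_\pi$ is then the cumulative inverse probability weight used by \citet{ZTLD} and \citet{Sak}. For the design $e_t\equiv\eta$, we have $C_T(e)=\eta^{-T}$. By \eqref{eq:each}, the factor $\eta^{-T/2}$ in the bounds of \citet{Sak} cannot be removed in the unrestricted model. For fixed $\eta$, Assumption~\ref{asm:order} reduces it to $\exp\{o(T)\}$ whenever $k=o(\sqrt T)$.

This comparison has limits. Inverse probability weighting needs no restriction on interactions, whereas we require Assumption~\ref{asm:order} to hold exactly. It also needs overlap only for the treatments that $\Pi$ can prescribe. Finally, we have not optimized numerical constants. Our worst-case exponent is smaller than $T\lambda/2$ only when $T\lambda$ exceeds roughly $100k^2$. At shorter horizons the relevant quantity is $C_k(\hat e)$ itself, which depends only on the fitted design.

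\section{Conclusion}\label{sec:conclusion}

Under low-order treatment interactions, sequential overlap is enough to learn a DTR at the $n^{-1/2}$ rate with a subexponential constant, given known or sufficiently accurate nuisance functions. Expression \eqref{eq:law} gives the exact order of the exponent in the range \eqref{eq:range}. We have not determined the dependence on $k$ when $k$ is much larger than $\log T$. Efficient computation for $k\ge2$ also remains open.

\appendix
\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\subsection{Proof of Part (i)}\label{app:upper}

We first prove an inequality for variables with arbitrary finite ranges. These variables will be blocks of treatments.

\begin{lemma}\label{lem:block}
Let $X=(X_1,\dots,X_B)$ take values in a product of finite sets. Suppose that, given any values of $X_1,\dots,X_{b-1}$, each value of $X_b$ has probability at least $\theta>0$. Let $f$ be a sum of functions that each depend on at most $k$ coordinates, where $k\ge1$. Then
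\[
\BP\Big(|f(X)|\ge(4\cdot12^B)^{-k}\|f\|_\infty\Big)\ge\theta^k.
\]
\end{lemma}

\begin{proof}
Assume $f\ne0$, and label one element of each finite set $0$. Let $g$ be a function of $x_b,\dots,x_B$ obtained by fixing the earlier arguments of $f$. By inclusion--exclusion, $g$ has a unique expansion
\[
g=\sum_{M\subseteq\{b,\dots,B\}}g_M(x_M)
\]
in which $g_M$ vanishes whenever one of its arguments is $0$. Moreover, $g_M=0$ for $|M|>k$. We give later coordinates more weight by defining
\[
\omega(M)=\prod_{m\in M}6^{m-b},\qquad L_j(g)=\max_{|M|=j}\omega(M)\|g_M\|_\infty,
\]
where an empty maximum is zero. Say that $j$ \emph{leads} $g$ if
\[
L_j(g)>0\quad\text{and}\quad L_{j+r}(g)\le2^{-r}L_j(g)\ \text{ for all }r\ge1.
\]
A leading index is at most $k$.

\medskip\noindent\emph{Fixing one coordinate.}
Suppose that $j$ leads $g$, and let $g^x$ be obtained by setting $x_b=x$. For $M\subseteq\{b+1,\dots,B\}$,
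\begin{equation}\label{eq:restrict}
g^x_M=g_M+g_{M\cup\{b\}}(x,\cdot).
\end{equation}
The weight of $M$ for $g^x$ is $6^{-|M|}\omega(M)$, and $\omega(M\cup\{b\})=\omega(M)$. Hence, for every $x$ and $r\ge0$,
\begin{equation}\label{eq:up}
6^{j+r}L_{j+r}(g^x)\le L_{j+r}(g)+L_{j+r+1}(g)\le\tfrac32\,2^{-r}L_j(g).
\end{equation}
Choose a set $M$ attaining $L_j(g)$.

\emph{Case 1: $b\notin M$.} By \eqref{eq:restrict}, every $x$ satisfies
\[
6^jL_j(g^x)\ge L_j(g)-L_{j+1}(g)\ge\tfrac12L_j(g).
\]
With \eqref{eq:up}, this gives $L_{j+r}(g^x)\le3\cdot6^{-r}2^{-r}L_j(g^x)$ for $r\ge1$. So $j$ leads $g^x$ for every $x$.

\emph{Case 2: $b\in M$.} Let $M'=M\setminus\{b\}$, and choose $x^*$ with $\|g_M(x^*,\cdot)\|_\infty=\|g_M\|_\infty$. By \eqref{eq:restrict}, $g^{x^*}_{M'}-g^0_{M'}=g_M(x^*,\cdot)$. Some $x\in\{0,x^*\}$ therefore satisfies
\[
6^{j-1}L_{j-1}(g^x)\ge\tfrac12L_j(g).
\]
Using \eqref{eq:up} with $r-1$ in place of $r$, we get $L_{j-1+r}(g^x)\le6^{1-r}2^{-r}L_{j-1}(g^x)$ for $r\ge1$. So $j-1$ leads $g^x$ for this $x$.

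In both cases, the new leading value is at least $(2\cdot6^k)^{-1}L_j(g)\ge12^{-k}L_j(g)$.

\medskip\noindent\emph{Iteration.}
We claim that if $j$ leads $g$, then, given the fixed values of $X_1,\dots,X_{b-1}$,
\begin{equation}\label{eq:induct}
|f(X)|\ge12^{-k(B-b+1)}L_j(g)\quad\text{with probability at least }\theta^j.
\end{equation}
For $b=B+1$, the function $g$ is the constant $f(X)$. Its leading index must be $0$, and the claim holds. Now use backward induction on $b$. In Case~1, every value of $X_b$ is acceptable and the index is unchanged. In Case~2, the required value has probability at least $\theta$ and the index falls by one. This proves \eqref{eq:induct}.

\medskip\noindent\emph{Initialization.}
Let $j$ maximize $2^jL_j(f)$. Then $j$ leads $f$, and
\[
\|f\|_\infty\le\sum_M\|f_M\|_\infty\le2^jL_j(f)\prod_{m=1}^B\big(1+\tfrac12\,6^{1-m}\big)\le2^{k+1}L_j(f)\le4^kL_j(f).
\]
The lemma follows from \eqref{eq:induct} with $b=1$.
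\end{proof}

To prove part~(i), fix $s$ and set $\ell=\lceil\sqrt{5T/\lambda}\,\rceil$. Divide the stages into $B=\lceil T/\ell\rceil$ consecutive blocks of length at most $\ell$. Under $\mu^e_s$, the blocks satisfy the hypothesis of Lemma~\ref{lem:block} with $\theta=\eta^\ell$. Every $f\in\MF_k$ is a sum of functions of at most $k$ blocks, so
\[
\sum_a\mu_s^e(a)f(a)^2\ge\eta^{k\ell}(4\cdot12^B)^{-2k}\|f\|_\infty^2.
\]
Since $2\log12\le5$ and $2\log4\le3$,
\[
\log C_k(\mu_s^e)\le k(\ell\lambda+5B+3)\le k\big(2\sqrt{5T\lambda}+\lambda+8\big).
\]
This proves part~(i). \qed

\subsection{Proof of Part (ii)}\label{app:lower}

We construct a design and a polynomial $f\in\MF_k$ such that $\max f\ge1$ while $\E f^2$ is very small. Write $\Lambda=\sqrt{T\lambda}$, so that $\Lambda\ge\sqrt T$. Below, ``large $T$'' means larger than an absolute constant.

Code treatments as signs $x_t=2a_t-1$. For a polynomial $p$ in these signs, let $\|p\|_{\mathrm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and dominates $\|p\|_\infty$.

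Let $K$ be the smallest power of $2$ with $K\ge\sqrt{T/\lambda}$, and let $B$ be the largest power of $3$ with $BK\le T$. Then
\[
K\ge T^{1/4},\qquad K\lambda\ge\Lambda,\qquad B\ge\Lambda/6.
\]
Group the first $BK$ stages into $B$ consecutive blocks of length $K$, and assign the remaining stages by fair coins. Suppose first that $k\ge4$, and put $m=\lfloor k/4\rfloor\ge k/8$. Then $m\le\log_2K$. For large $T$ we also have $3^{m+3}\le27\,T^{0.4}\le B$.

\medskip\noindent\emph{Step 1: each block carries $m$ separately controlled signals.}
We use the Hadamard code and its two-query decoder; see \citet{KaT}. Index the stages of a block by $u\in\{0,1\}^{\log_2K}$. Before block $b$, the design selects $\sigma_b\in\{-1,1\}^m$ as a function of the earlier treatments. It then assigns
\[
x_{b,u}=\xi_{b,u}\prod_{i=1}^m\sigma_{b,i}^{u_i},
\]
where the $\xi_{b,u}$ are independent signs that equal $-1$ with probability $\eta$. This design has overlap $\eta$, whatever the rule for selecting $\sigma_b$.

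Put $\gamma=(1-2\eta)^2\ge1/4$, and let $u^{(i)}$ be $u$ with its $i$th bit flipped. For $i\le m$, define the signal on \emph{channel} $i$ by
\[
z_{b,i}=\frac2{\gamma K}\sum_{u:\,u_i=0}x_{b,u}\,x_{b,u^{(i)}}.
\]
This polynomial has degree $2$, and $\|z_{b,i}\|_{\mathrm c}\le4$. Call block $b$ \emph{bad} if $|z_{b,i}-\sigma_{b,i}|>1/3$ for some $i$. The design can tell from the treatments whether a completed block was bad.

The quantity $\gamma\sigma_{b,i}z_{b,i}$ is the average of the $K/2$ independent signs $\xi_{b,u}\xi_{b,u^{(i)}}$. Badness therefore depends only on the noise in the block, and it is independent across blocks. Each of these signs is negative with probability $p=(1-\gamma)/2\le2\eta$. If $|z_{b,i}-\sigma_{b,i}|>1/3$, then the fraction of negative signs differs from $p$ by more than $\gamma/6\ge1/24$. By Hoeffding's inequality, this has probability at most $2\exp(-K/576)$. If $\eta\le2^{-50}$, it requires more than $K/48$ negative signs and so has probability at most $2^{K/2}(2\eta)^{K/48}\le\eta^{K/96}$. Using the first bound for $\eta>2^{-50}$ and the second otherwise, we obtain an absolute constant $c_0>0$ such that
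\begin{equation}\label{eq:bad}
\BP(\text{block $b$ is bad})\le2m\exp(-c_0\Lambda).
\end{equation}

In Steps 2--4 we fix a channel $i$ and specify its bits $\sigma_{b,i}$. A \emph{run} is a set of consecutive blocks. It is \emph{clean} if it contains no bad block.

\medskip\noindent\emph{Step 2: hitting a target on a clean run.}
This step is an expansion in a non-integer base, whose tolerance of errors is familiar from \citet{DDGV}. For a run $I=\{b,\dots,b+L-1\}$, put
\[
\zeta_I=\sum_{j=0}^{L-1}(2/3)^jz_{b+j,i},\qquad\|\zeta_I\|_{\mathrm c}\le12.
\]
To \emph{aim} $\zeta_I$ at $v\in[-2,2]$, set $r_0=v$ and
\[
\sigma_{b+j,i}=\operatorname{sign}(r_j),\qquad r_{j+1}=\tfrac32(r_j-z_{b+j,i}),
\]
with $\operatorname{sign}(0)=1$. If $|r_j|\le2$ and block $b+j$ is not bad, then $|r_{j+1}|\le\frac32(1+\frac13)=2$. Since $v-\zeta_I=(2/3)^Lr_L$, a clean run gives
\begin{equation}\label{eq:zeta}
|\zeta_I-v|\le\epsilon_L:=2(2/3)^L.
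\end{equation}

\medskip\noindent\emph{Step 3: tolerating one unclean run out of three.}
For three consecutive runs $I_1,I_2,I_3$ of length $L$, put
\[
\psi=\zeta_{I_1}+7\zeta_{I_2}\zeta_{I_3},\qquad\|\psi\|_{\mathrm c}\le1020.
\]
To aim $\psi$ at $v\in[-2,2]$, first aim $\zeta_{I_1}$ at $v$. If $I_1$ is clean, aim both $\zeta_{I_2}$ and $\zeta_{I_3}$ at $0$. Otherwise, aim $\zeta_{I_2}$ at $1$ and $\zeta_{I_3}$ at $v'=(v-\zeta_{I_1})/7\in[-2,2]$.

Suppose that at most one of the three runs is unclean. If $I_1$ is clean, then one factor of $\zeta_{I_2}\zeta_{I_3}$ is at most $\epsilon_L$ in absolute value and the other is at most $12$. Thus $|\psi-v|\le85\epsilon_L$. If $I_1$ is unclean, then $I_2$ and $I_3$ are clean, and
\[
|\psi-v|\le7|\zeta_{I_3}|\,|\zeta_{I_2}-1|+7|\zeta_{I_3}-v'|\le91\epsilon_L.
\]
In either case,
\begin{equation}\label{eq:psi}
|\psi-v|\le2\beta_L,\qquad\text{where }\beta_L:=91(2/3)^L.
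\end{equation}
For $L\ge27$, we have $\beta_L\le(2/3)^{L/2}\le1/2$.

\medskip\noindent\emph{Step 4: a different time scale for each channel.}
On channel $i$, take $L=3^{i+2}$. Partition the blocks into $q=B/(3L)$ runs of length $3L$, and let $\psi_0,\dots,\psi_{q-1}$ be the corresponding polynomials from Step~3. Define
\[
g_i=\sum_{j=0}^{q-1}\beta_L^{\,j}\psi_j.
\]
This polynomial has degree at most $4$, and $\|g_i\|_{\mathrm c}\le G:=2040$. To aim $g_i$ at $v\in[-2,2]$, set $v_0=v$, aim $\psi_j$ at $v_j$, and put $v_{j+1}=(v_j-\psi_j)/\beta_L$. If $|v_j|>2$, aim $\psi_j$ at $0$ instead.

Call channel $i$ \emph{intact} if each of its $q$ runs has at most one unclean third. In that case \eqref{eq:psi} gives $|v_j|\le2$ for all $j$, and therefore
\begin{equation}\label{eq:g}
|g_i-v|=\beta_L^{\,q}|v_q|\le2(2/3)^{B/6}.
\end{equation}

Let $J$ be the number of bad blocks. We claim that at most $J$ channels fail to be intact. Let $n_h$ be the number of unclean runs in the partition of the blocks into runs of length $3^h$. The partitions are nested, so $J=n_0\ge n_1\ge\dots\ge0$. If channel $i$ is not intact, then two unclean runs of length $3^{i+2}$ lie in the same run of length $3^{i+3}$, and so $n_{i+3}<n_{i+2}$. The sequence has at most $J$ strict decreases, which proves the claim.

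\medskip\noindent\emph{Step 5: the polynomial.}
Let $f=\prod_{i=1}^mg_i$. Then $f\in\MF_k$ and $\|f\|_{\mathrm c}\le G^m\le12^k$. The polynomial $f$ does not depend on the targets at which the $g_i$ are aimed.

For large $T$, \eqref{eq:bad} shows that some realization of the noise has no bad block. Aiming every $g_i$ at $2$ under this realization produces a treatment path on which every $g_i\ge1$, by \eqref{eq:g}. Hence $\max f\ge1$.

Now let $e$ be the design that aims every $g_i$ at $0$. Put
\[
c_1=\min\{c_0/4,\ \log(3/2)/36\},\qquad\tau=\exp(-c_1\Lambda).
\]
By \eqref{eq:g} and $B\ge\Lambda/6$, an intact channel has $|g_i|\le G\tau$. Every channel has $|g_i|\le G$, and at least $m-J$ are intact. Thus
\begin{equation}\label{eq:f}
|f|\le G^m\tau^{m-J}.
\end{equation}
By independence and \eqref{eq:bad}, for large $T$,
\[
\E[\tau^{-2J}]\le\big\{1+2m\exp(-c_0\Lambda)\tau^{-2}\big\}^B\le\exp\big\{2mB\exp(-c_0\Lambda/2)\big\}\le2.
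\]
Consequently, again for large $T$,
\begin{equation}\label{eq:small}
\E f^2\le2(G\tau)^{2m}\le\tau^m\le\exp(-c_1k\Lambda/8).
\end{equation}
This proves part~(ii) for $k\ge4$, with $c=c_1/8$.

For $k\le3$, take $m=1$ and replace the code in Step~1 by
\[
x_{b,u}=\xi_{b,u}\sigma_{b,1},\qquad z_{b,1}=\frac2{\gamma K}\sum_{u:\,u_1=0}x_{b,u},\qquad\gamma=1-2\eta.
\]
The signal now has degree one, and \eqref{eq:bad} holds by the same argument. Let $f=\zeta_I$, where $I$ consists of all $B$ blocks, so that $\|f\|_{\mathrm c}\le12$. By \eqref{eq:zeta}, aiming at $2$ shows that $\max f\ge1$, and aiming at $0$ gives \eqref{eq:f}. Then \eqref{eq:small} follows as before. \qed

\subsection{Proof of Part (iii)}

Fix $s$ and $f\in\MF_k$, and write $\mu=\mu_s^e$. Let $a^N$ be $a$ with the coordinates in $N$ flipped. Expanding $f$ around $a$ by inclusion--exclusion gives
\[
f(a^{N_0})=\sum_{M\subseteq N_0,\ |M|\le k}\ \sum_{N\subseteq M}(-1)^{|M\setminus N|}f(a^N).
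\]
Hence, for every $a$,
\begin{equation}\label{eq:mobius}
\|f\|_\infty\le\sum_{|M|\le k}\sum_{N\subseteq M}|f(a^N)|.
\end{equation}
Flipping one coordinate changes at most $r+1$ factors of $\mu(a)$, each of which lies in $[\eta,1]$. With $\alpha=\eta^{-(r+1)/2}$, it follows that $\mu(a)\le\alpha^{2|N|}\mu(a^N)$. Taking $L_2(\mu)$ norms in \eqref{eq:mobius} yields
\[
\|f\|_\infty\le\sum_{j\le k}\binom Tj(1+\alpha)^j\,\|f\|_{L_2(\mu)}\le(3T\alpha)^k\|f\|_{L_2(\mu)}.
\]
Squaring proves part~(iii). \qed

\section{Proofs of Lemma~\ref{lem:balance} and Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Fix $a$, and let $p_t$ be the $t$th factor of $\mu^e_{S(a)}(a)$. For any bounded function $V$ of $(S(a),Y(a))$, Assumptions~\ref{asm:ign} and~\ref{asm:ov} give
\[
\E[\I\{A_{1:t}=a_{1:t}\}V]=\E[\I\{A_{1:t-1}=a_{1:t-1}\}p_tV].
\]
Applying this for $t=T,\dots,1$ yields $\E[\I\{A=a\}V]=\E[\mu^e_{S(a)}(a)V]$.

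Define the finite signed measure $\nu_a(\cdot)=\E[Y(a)\I\{S(a)\in\cdot\}]$. Since $\rho_1\cdots\rho_T=\mu_S^{\hat e}(A)/\mu_S^e(A)$, we obtain
\begin{equation}\label{eq:gform}
\E[\rho_1\cdots\rho_T\,u_\pi(Z)]=\sum_a\int\mu_s^{\hat e}(a)\,w_{\mu_s^{\hat e}}(a,\pi[s])\,\nu_a(ds).
\end{equation}
Put $\nu^M=2^{-T}\sum_a\phi_M(a)\nu_a$. The $\phi_M$ are orthonormal under the uniform distribution, so Assumption~\ref{asm:order} implies $\nu_a=\sum_{|M|\le k}\phi_M(a)\nu^M$. Substitute this into \eqref{eq:gform} and apply \eqref{eq:balance} for each $s$. The right side becomes
\[
\sum_{|M|\le k}\int\phi_M(\pi[s])\,\nu^M(ds)=\sum_b\int\I\{\pi[s]=b\}\,\nu_b(ds)=W(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Write $C=C_k(\hat e)$. Because $\hat\pi$ maximizes $\widehat W$,
\begin{equation}\label{eq:basic}
R(\hat\pi)\le2\sup_{\pi\in\Pi}\big|\E\widehat W(\pi)-W(\pi)\big|+2\sup_{\pi\in\Pi}\big|\widehat W(\pi)-\E\widehat W(\pi)\big|.
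\end{equation}

For the first term, we use the telescoping argument behind the performance-difference lemma of \citet{KL}. We have $1-\rho_1\cdots\rho_T=\sum_t(1-\rho_t)\rho_{t+1}\cdots\rho_T$. Lemma~\ref{lem:balance} then gives
\[
\E[u_\pi(Z)]-W(\pi)=\sum_t\E[(1-\rho_t)Q_t^\pi(H_t,A_t)]=\sum_t\E[(e_t-\hat e_t)(H_t)D_t^\pi(H_t)].
\]
The trajectories simulated at stage $t$ are independent of $A_t$ given $H_t$. The $t$th correction in $\widehat W$ therefore has mean $\E[(e_t-\hat e_t)(H_t)\widehat D^\pi_t(H_t)]$. Hence
\[
\E\widehat W(\pi)-W(\pi)=\sum_t\E\big[(e_t-\hat e_t)(H_t)\,(D^\pi_t-\widehat D^\pi_t)(H_t)\big].
\]
By the Cauchy--Schwarz inequality, its absolute value is at most $C\sum_t\|\hat e_t-e_t\|_2\,\delta_t$.

For the second term, we use the standard consequence of symmetrization and chaining \citep[Lemma~2.3.1 and Corollary~2.2.8]{VW}. Let $\mathcal G$ be a countable class of functions bounded by $C$ whose $\epsilon C$-covering number in every empirical $L_2$ norm is at most $\bar N(\epsilon)$. Then, for an absolute constant $c'$,
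\[
\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(X_i)-\E g(X)\Big|\le\frac{c'C}{\sqrt n}\int_0^1\sqrt{1+\log\bar N(\epsilon)}\,d\epsilon
\]
for i.i.d.\ observations $X_i$.

The criterion $\widehat W(\pi)$ is a sum of $2T+1$ i.i.d.\ averages. Each averages terms of the form $Vu_\pi(Z')$, where $|V|\le1$ and $Z'=(S',A',Y')$ is an observed or simulated trajectory. These terms are bounded by $C$ and depend on $\pi$ only through $\pi[S']$. We may therefore take $\bar N(\epsilon)=N(\epsilon^2/4)$, and the integral is at most $2\kappa(\Pi)$. Summing over the $2T+1$ averages and using \eqref{eq:basic} proves the first claim with $c_*=12c'$. The second claim follows from Theorem~\ref{thm:constant}(i) and $\kappa(\Pi)\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

The upper bound in \eqref{eq:each} is Theorem~\ref{thm:regret} with $\hat e=e$. For the lower bound, fix $s$, let the states equal $s$ with certainty, and write $\mu=\mu_s^e$. Take any $f\in\MF_k$ and $\varepsilon$ such that
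\begin{equation}\label{eq:two}
\max f=\|f\|_\infty=1,\qquad v:=\sum_a\mu(a)f(a)^2\le\tfrac12,\qquad0<\varepsilon\le\tfrac13\min\{1,(nv)^{-1/2}\}.
\end{equation}
Consider two populations $P^+$ and $P^-$. In both, the potential outcomes take values in $\{-1,1\}$ and are independent of $A\sim\mu$. Under $P^\pm$, let $\E[Y(a)]=\pm\varepsilon f(a)$. Assumptions~\ref{asm:ign}--\ref{asm:order} hold in both populations.

Any DTR follows a single treatment path $b$. Since $\Pi$ contains the static DTRs, its two regrets are nonnegative, and
\[
R^++R^-=\varepsilon\{1-f(b)\}+\varepsilon\{f(b)-\min f\}\ge\varepsilon(1-2^{-1/2}).
\]
The last step uses $\min f\le\sqrt v$.

The Kullback--Leibler divergence between random signs with means $x$ and $-x$ is $x\log\{(1+x)/(1-x)\}$, which is at most $4x^2$ for $|x|\le1/2$. The divergence between the two samples is therefore at most $4n\varepsilon^2v\le4/9$. By Pinsker's inequality, their total variation distance is below $1/2$. Integrating $R^++R^-$ against the minimum of the two sample distributions shows that every learner satisfies
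\begin{equation}\label{eq:lecam}
\max\{\E^+R^+,\ \E^-R^-\}\ge\tfrac14(1-2^{-1/2})\,\varepsilon\ge0.07\,\varepsilon.
\end{equation}

Choose $f$ attaining $C_k(\mu)$ in \eqref{eq:C}, scaled so that $\max f=\|f\|_\infty=1$. Then $v=1/C_k(\mu)\le1/2$ by \eqref{eq:trace}. Taking the largest $\varepsilon$ allowed by \eqref{eq:two}, and then the supremum over $s$, proves \eqref{eq:each}. Under \eqref{eq:range} we have $\lambda+8\le2\sqrt{T\lambda}$, so \eqref{eq:worst} follows from parts~(i) and~(ii) of Theorem~\ref{thm:constant}.

It remains to verify the last statement of Remark~\ref{rem:scope}. Take the design and the polynomial from Appendix~\ref{app:lower}, and rescale the polynomial so that $\max f=\|f\|_\infty=1$. Write $f=\sum_Mf_M\phi_M$ with real coefficients $f_M$. Then $\sum_M|f_M|\le12^k$ and $v\le\exp(-ck\sqrt{T\lambda})\le1/2$ for large $T$. Set $\varepsilon=\frac13\min\{12^{-k},(nv)^{-1/2}\}$.

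Under $P^\pm$, give an individual the potential outcomes $Y(a)=\pm\operatorname{sign}(f_M)\phi_M(a)$ with probability $\varepsilon|f_M|$. With the remaining probability, let the outcome be a fair sign that does not depend on $a$. Every individual responds to at most $k$ treatments, and $\E[Y(a)]=\pm\varepsilon f(a)$. Thus \eqref{eq:lecam} applies within Example~\ref{ex:piv}. \qed

\end{document}
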